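# L1-PCA of Whitened Data Converges to LDA From a Random Start

Claude

*Autonomous unpublished manuscript*

***Abstract*—L1-norm principal component analysis (L1-PCA) of whitened data can perform Fisher's linear discriminant analysis (LDA) without labels. In practice its criterion is maximized by a sign fixed-point iteration on a finite sample, where spurious local maxima appear. This paper gives a global guarantee for that iteration. Consider two Gaussian classes in dimension $p$ with an unknown common covariance, any fixed separation, and priors in $[1/4,3/4]$. Started at random and reusing the same $n\ge p^3\,\mathrm{polylog}(p)$ points at every step, the iteration finds Fisher's direction to accuracy $\sqrt{p/n}$, up to logarithmic factors. More generally, an initial correlation $\varepsilon$ is enough when $n$ exceeds $p/\varepsilon^4$ by logarithmic factors, whereas uniform convergence requires $p/\varepsilon^6$. The number of iterations is found to first order. The proof shows that the motion caused by sampling noise averages out the discontinuities of the update.**

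***Index Terms*—Fisher's linear discriminant analysis, global convergence, L1-norm, principal component analysis, random initialization.**

## I. Introduction

Fisher's LDA requires labelled data. Martín-Clemente and Zarzoso [1] showed that, for well-separated Gaussian classes, the Fisher direction also maximizes the mean absolute projection of the whitened data. This is the criterion of L1-PCA [2], and it uses no labels. Their analysis concerns the population criterion. In finite samples they observed spurious local maxima, and exact maximization [3] takes time exponential in the dimension. The practical question is whether a cheap L1-PCA algorithm, started with no knowledge of the classes, reaches the discriminant.

We answer this question for the fixed-point iteration of [2]. A random start has correlation about $p^{-1/2}$ with the discriminant. The criterion is flat to fourth order there, so one step gains only about $p^{-3/2}$, while its sampling error has norm $\sqrt{p/n}$. Comparing the two requires $n\gg p^4$. To do better, one must follow about $p$ steps of a discontinuous map on the same data.

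We prove that $n\ge p^3\,\mathrm{polylog}(p)$ suffices, with no smoothing, sample splitting, restarts or spectral initialization. To our knowledge, this is the first guarantee that the iteration finds the discriminant from a random start. The theorem also covers non-Gaussian and multiclass signals under an explicit population condition, and it quantifies the benefit of a few labels. We do not prove a matching lower bound on $n$.

Section II gives the model and reviews earlier work. Section III states the results. Section IV derives them from an averaging theorem, which is proved in Section V. Section VI concludes, and the Appendix contains the remaining proofs.

Throughout, $|\cdot|$ is the Euclidean norm or the size of an integer interval, and $\|\cdot\|$ is the operator norm. The sample average is $\mathrm E_n$, and $[y]_B$ is $y$ clipped to $[-B,B]$. We put
$$\gamma=\sqrt{p/n},\qquad L=\log n,\qquad c_0=\sqrt{2/\pi}.$$
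Positive constants $c,C$ depend only on the fixed law in Assumption A1. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le CL^CY$. "With high probability" (w.h.p.) means with probability tending to one as $p\to\infty$.

## II. Background

### A. Assumptions

We observe $n$ independent copies of $x\in\mathbb R^p$.

*Assumption A1:* $x=\mu+Az$, where $\mu$ and the invertible matrix $A$ are unknown and $z=(t,g)\in\mathbb R^d\times\mathbb R^{p-d}$. The vector $g$ is standard Gaussian and independent of $t$. The vector $t$ has zero mean, identity covariance, and a continuous density bounded by $Ce^{-|t|^2/C}$. Its law and dimension are fixed as $p$ grows.

We split every vector as $u=(u^t,u^g)$. Gaussian classes with means $\mu_i$ and common covariance $V$ satisfy A1. In that case the vectors $A^{-\intercal}u$ with $u^g=0$ form the LDA subspace, spanned by the $V^{-1}(\mu_i-\mu_j)$.

For a unit vector $u$, the law of $u^\intercal z$ depends only on $m=u^t$. Let $F(m)=\mathrm E|u^\intercal z|$, let $f(m)$ be the density of $u^\intercal z$ at zero, and let $\kappa(m)=\mathrm E(m^\intercal t)^4-3|m|^4$ be its excess kurtosis. By A1, these projections have uniformly bounded densities, and $F$ and $f$ are continuous.

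*Assumption A2:* For $0<|m|\le1$, we have $\kappa(m)<0$ and $2f(m)<F(m)$.

We shall see that $F-2f=m^\intercal\nabla F$. Thus A2 says that the population criterion increases towards the subspace $u^g=0$.

### B. The L1-PCA Iteration

Let $\bar x$ and $\hat V$ be the sample mean and covariance. Centering, whitening and running the iteration of [2], as in [1, Sec. III-D], amounts to
$$a_{k+1}\propto\hat V^{-1}\,\mathrm E_n\big[(x-\bar x)\operatorname{sign}(a_k^\intercal(x-\bar x))\big].\tag{1}$$
Put $u_k=A^\intercal a_k/|A^\intercal a_k|$ and $m_k=u_k^t$. Then $|u_k^g|$ is the sine of the angle to the target subspace in whitened coordinates. If $\bar z$ and $\hat\Sigma$ are the sample mean and covariance of $z$, then
$$u_{k+1}\propto\hat\Sigma^{-1}\,\mathrm E_n\big[(z-\bar z)\operatorname{sign}(u_k^\intercal(z-\bar z))\big].\tag{2}$$

*Assumption A3:* W.h.p., $|u_0-\bar u|\le\gamma L$ for a unit vector $\bar u$ independent of the data, with $\varepsilon:=|\bar u^t|\ge1/(\sqrt p\log p)$.

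We condition on $\bar u$ throughout.

### C. Related Work

The closest work is by Davis, Díaz and Wang [4], who treat two equiprobable Gaussian classes. Their projected power iteration is the uncentered form of (1), written in terms of the signs. They prove convergence from a start with constant correlation. They obtain such a start by a separate spectral method with $n=\tilde O(p^2)$. That procedure needs fewer samples than our random start, but its analysis does not describe the iteration at vanishing correlation.

Random starts without sample splitting have been analyzed for phase retrieval [5] and for the EM algorithm with known covariance [6]. We borrow their idea of an auxiliary sequence decoupled from the signal coordinate. Their updates are smooth, and their signal is quadratic at the start. For fourth-order signals, $p^3$ is the sample scale of online stochastic gradient descent, which uses fresh data at each step [7]. The analysis of the FastICA fixed-point update in [8] gives the scale $p^4$.

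Our proof uses three further ideas. A rough field becomes smoother when integrated along a suitable path [9], [10]. Being swept through a random field shortens its correlation time [11]. Noise added to adaptive queries limits what they reveal about a sample [12]. Here noise is added only in the proof.

## III. Convergence of L1-PCA to LDA

### A. Main Result

*Theorem 1:* Under A1–A3, there are constants $C$ and $K>2C$ such that, if
$$n\ge p\,\varepsilon^{-4}L^K,\tag{3}$$
then w.h.p. the following hold.

i) $|u_k^g|\le L^C\sqrt{p/n}$ for all $k\ge C(\varepsilon^{-2}+L)$.

ii) If $d=1$ and $\varepsilon\to0$, the first $k$ with $|m_k|\ge1/2$ equals $(3+o(1))/(|\kappa_4|\varepsilon^2)$, where $\kappa_4=\mathrm Et^4-3$.

### B. The Gaussian Case

Consider two Gaussian classes with a common covariance, fixed priors $\pi_1\le\pi_2$, and fixed Mahalanobis distance $\Delta>0$ between the means. Define
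$$H(\delta)=\int_{-\pi_1}^{\pi_2}e^{-\delta^2y^2/2}\,dy-\pi_1e^{-\delta^2\pi_2^2/2}-\pi_2e^{-\delta^2\pi_1^2/2}.$$
A *random start* is a uniformly distributed direction in the empirically whitened space.

*Corollary 1:* Suppose that $\pi_1\pi_2>1/6$ and $H>0$ on $(0,\Delta]$. This holds for every $\Delta$ when $\pi_1\ge1/4$. Then, for a constant $K$:

i) If $n\ge p^3L^K$, iteration (1) from a random start w.h.p. reaches and stays within $\tilde O(\gamma)$ of Fisher's direction, in whitened angle. The number of steps needed, divided by $p$, converges in law to $3/(|\kappa_4|\xi^2)$, where $\xi\sim\mathcal N(0,1)$.

ii) Suppose that $n_0$ further points from each class are labelled, with $n_0\to\infty$ and $n_0\le p$. Let $a_0$ be $\hat V^{-1}$ times the difference of their means. If $n\ge p^3n_0^{-2}L^K$, the same accuracy is reached w.h.p. in $O(p/n_0+L)$ steps.

Conversely, suppose that $H(\delta)<0$ for some $\delta\in(0,\Delta)$, as happens whenever $\pi_1\pi_2<1/6$. If $n\ge pL^K$, then w.h.p. the randomly started iteration stays bounded away from Fisher's direction forever.

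The proof is in Appendix C. For $\sqrt p\ll n_0\ll p$, up to logarithms, part ii) uses far fewer than $p$ labels and far fewer than $p^2$ unlabelled points.

The condition $\pi_1\pi_2<1/6$, or $\pi_1<0.2113\ldots$, is the kurtosis threshold of [13]. By [1, App. C], Fisher's direction already scores higher than the uninformative directions when $\pi_1>0.1986$ and the separation is large. Between these two values the criterion prefers the discriminant, but the randomly started algorithm does not find it.

### C. Justification of the Sample Size

This subsection is informal. Sampling noise moves the iterate at speed about $\gamma$ in a nearly constant, uninformative direction. Condition (3) says that this motion is small during the $\varepsilon^{-2}$ steps that the signal needs.

The noise field is only Hölder continuous with exponent $1/2$, so nearby trajectories could separate quickly. However, the moving iterate passes each irregularity of width $r$ in about $r/\gamma$ steps, and successive irregularities cancel. The field summed along the path therefore behaves like a Lipschitz field. The main task is to prove this cancellation when the path and the field come from the same data.

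## IV. Theoretical Analysis

We assume (3), that is, $\gamma\le\varepsilon^2L^{-K/2}$. No constant hidden in $\lesssim$ depends on $K$, which is chosen last.

### A. One Step of the Iteration

Let $\mathcal M(u)=\mathrm E[z\operatorname{sign}(u^\intercal z)]$, the gradient of $\mathrm E|u^\intercal z|$. For unit $u$, homogeneity and Gaussian integration by parts give
$$u^\intercal\mathcal M(u)=F(m),\qquad\mathcal M(u)^g=2f(m)u^g.\tag{4}$$
For $|m|<1$ we also have $\mathcal M(u)=(F-m^\intercal\nabla F)u+\nabla F$, where vectors in $\mathbb R^d$ are padded with zeros. Hence $F-2f=m^\intercal\nabla F$.

For $\xi\sim\mathcal N(0,1)$, we have $\mathrm E|y+\xi|=c_0(1+y^2/2-y^4/24+O(y^6))$. The function $F$ is smooth near zero, and it follows that $F(m)=c_0(1-\kappa(m)/24+O(|m|^6))$. With $G=-\nabla\kappa/24$, we obtain
$$\mathcal M(u)/c_0=u+G(m)+O(|m|^4),\qquad m^\intercal G(m)=-\kappa(m)/6.\tag{5}$$
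Under A2, this expansion and compactness give
$$-\kappa(m)\ge c|m|^4,\qquad 2f(m)/F(m)\le1-c|m|^4.\tag{6}$$

Define the sampling errors
$$N(u)=(\mathrm E_n-\mathrm E)[z\operatorname{sign}(u^\intercal z)],\qquad W(u)=N(u)/c_0-(\mathrm E_n-\mathrm E)[zz^\intercal]u,$$
and the tangential part $D(u)=W(u)-(u^\intercal W(u))u$.

We split $N$ into frequency bands. Let $\chi$ be an even Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $S=\operatorname{sign}*\chi$ and $\varphi(y)=S(2y)-S(y)$. Then $\varphi$ is a Schwartz function with spectrum in $1\le|\omega|\le4$. Below, $r$ ranges over the powers of two in $(\varepsilon^2,1]$, so $r\ge\gamma$. Put
$$N_r(u)=(\mathrm E_n-\mathrm E)[z\,\varphi(u^\intercal z/r)],\qquad N_*(u)=(\mathrm E_n-\mathrm E)[z\,S(u^\intercal z)].$$

The next two lemmas are proved in Appendix A. Neither uses A2.

*Lemma 1:* W.h.p., for all $r$ and all $u,u'$ with norms in $[1/2,2]$ and $|u-u'|\le1/2$,
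$$|N(u)|\lesssim\gamma,\qquad|N(u)-N(u')|\lesssim\gamma|u-u'|^{1/2}+\gamma^2,\tag{7}$$
$$\|\nabla N_r(u)\|\lesssim\gamma r^{-1/2},\qquad\|\nabla N_r(u)-\nabla N_r(u')\|\lesssim\gamma r^{-3/2}|u-u'|+\gamma,\tag{8}$$
$$N(u)=N_*(u)+\sum_rN_r(u)+\tilde O(\gamma\varepsilon),\qquad\|\nabla N_*(u)\|\lesssim\gamma.\tag{9}$$
Moreover, $D-N/c_0$ is $\tilde O(\gamma)$-Lipschitz on the unit sphere.

*Lemma 2:* W.h.p., for all $k$,
$$u_{k+1}=\mathcal M(u_k)/|\mathcal M(u_k)|+\tilde O(\gamma).\tag{10}$$
If $|m_k|\le1/2$, then also
$$u_{k+1}=u_k+G(m_k)+D(u_k)+O(|m_k|^4)+\tilde O(\gamma|m_k|+\gamma^{3/2}).\tag{11}$$

### B. A Reference Path

Estimate (10) will suffice once $|m_k|\ge\gamma^{1/5}$. In this subsection, Section V and Appendix B we therefore assume $\varepsilon\le2\gamma^{1/5}$. By A3 this implies $n\le p^7$ for large $p$. Fix $T=\lceil C_1\varepsilon^{-2}\rceil$, with $C_1$ a large constant. Then
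$$T\le CpL^2,\qquad1/r\le T,\qquad\gamma T\le CL^{-K/2}.\tag{12}$$

We construct a path in the Gaussian subspace that does not depend on the samples of $t$. Let $w_0=\bar u^g/|\bar u^g|$, and let $\zeta_k$ be independent standard Gaussian vectors in that subspace. Define
$$q_k(z)=g\,\big(\operatorname{sign}(w_k^\intercal g)/c_0-[w_k^\intercal g]_L\big),$$
$$y_k=\mathrm E_nq_k+\frac{\zeta_k}{\sqrt n},\qquad w_{k+1}=\frac{w_k+y_k}{|w_k+y_k|}.\tag{13}$$

*Lemma 3:* W.h.p. there are a unit vector $e\perp w_0$ in the Gaussian subspace and a speed $s\in[\gamma/2,\gamma]$ such that the following hold for all indices and intervals within $[0,T]$:
$$w_{k+1}=w_k+D(w_k)+\frac{\zeta_k}{\sqrt n}+\tilde O(\gamma\varepsilon),\qquad\Big|\sum_{k\in I}\frac{\zeta_k}{\sqrt n}\Big|\le2\gamma\sqrt{|I|},\tag{14}$$
$$|w_k-w_j-(k-j)se|\le\gamma(k-j)/500+C\gamma\qquad(j\le k),\tag{15}$$
$$|w_{j+a+b}-w_{j+a}-w_{j+b}+w_j|\lesssim\gamma a\sqrt{\gamma b}+\gamma\sqrt a\qquad(a,b\ge0).\tag{16}$$

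*Proof:* By Appendix A, $\mathrm E_nq_k=W(w_k)^g+\tilde O(\gamma^2)$. Given the samples of $g$ and all the $\zeta_j$, the vector $W(w_k)^t$ is a weighted average of independent centered sub-Gaussian vectors. Its weights have bounded mean square, so it is $\tilde O(n^{-1/2})$ for all $k\le T$. Gaussian tail bounds give $w_k^\intercal\zeta_k\lesssim1$ and the second part of (14). Since $n^{-1/2}+\gamma^2\lesssim\gamma\varepsilon$, expanding the normalization in (13) gives the first part.

Given the projections of the samples on $w_0$, the vector $D(w_0)^g$ is a spherical Gaussian in the $p-d-1$ directions orthogonal to $w_0$. Its variance per coordinate is $(\pi/2-1+o(1))/n$. Write it as $se$. Then $s\in[\gamma/2,\gamma]$ w.h.p.

Each step of the path is $\tilde O(\gamma)$, so Lemma 1 gives $|D(w_k)-D(w_j)|\lesssim\gamma\sqrt{\gamma|k-j|}$. In particular, $D(w_k)=se+\tilde O(\gamma\sqrt{\gamma T}+\gamma\varepsilon)$. For large $K$, summing (14) proves (15). Summing $a$ differences of (14) at lag $b$, and using $a\varepsilon\le C\sqrt a$, proves (16). ∎

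The following estimate is the core of the paper.

*Theorem 2 (Averaging):* W.h.p. the following holds for every interval $I\subset[0,T]$, every $R\in[\varepsilon,10^{-4}]$, and every sequence $(\rho_k)_{k\in I}$, which may depend on the data. If
$$|\rho_k|\le R\quad\text{and}\quad|\rho_k-\rho_j|\le R\sqrt{|k-j|/|I|}\qquad(j,k\in I),$$
then
$$\Big|\sum_{k\in I}\big(N(w_k+\rho_k)-N(w_k)\big)\Big|\lesssim R\sqrt{\gamma|I|}.\tag{17}$$

### C. Proof of Theorem 1

*1) Small correlation:* Suppose that $|m_0|<\gamma^{1/5}$. Put $\rho_k=u_k-w_k$, so that $\rho_k^t=m_k$.

A *stage* begins at a time $k_0$ such that $\beta:=|m_{k_0}|\in[\varepsilon/2,\gamma^{1/5})$ and $|\rho_{k_0}^g|\le\beta$. It ends at the first $k$ with $|m_k|\ge2\beta$. A stage begins at time zero, because $|m_0|=\varepsilon+O(\gamma L)$ and $|\rho_0^g|\le\gamma L+\varepsilon^2$.

Let $\ell=\lceil20/(c\beta^2)\rceil$, with $c$ as in (6), and suppose that $k_0+\ell\le T$. We claim that, during the stage and for $k_0\le j\le k\le k_0+\ell$,
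$$\Big|\rho_k-\rho_j-\sum_{i=j}^{k-1}G(m_i)\Big|\le\frac\beta L\sqrt{\frac{k-j}\ell}.\tag{18}$$

Assume that this holds up to time $k<k_0+\ell$ and that the stage has not ended. For indices up to $k$, we then have $|\rho_i|\le4\beta$ and
$$|\rho_i-\rho_{i'}|\le C\beta^3|i-i'|+\beta\sqrt{|i-i'|/\ell}\le C\beta\sqrt{|i-i'|/\ell}.$$
Theorem 2 therefore applies on $I=[j,k]$ with $R=C\beta$. By the last statement of Lemma 1, it also applies with $D$ in place of $N$.

Subtract (14) from (11) and sum over $I$. The left side of (18) at time $k+1$ is
$$\lesssim\beta\sqrt{\gamma|I|}+\gamma\sqrt{|I|}+(\beta^4+\gamma\beta)|I|\lesssim\big(\sqrt{\gamma T}+\beta^2\big)\,\beta\sqrt{|I|/\ell}.$$
For large $K$ this proves (18) by induction.

Now put $\bar m_k=m_{k_0}+\sum_{i=k_0}^{k-1}G(m_i)$. By (18), $|\bar m_k-m_k|\le\beta/L$. Hence (5) gives
$$|\bar m_{k+1}|^2=|\bar m_k|^2-\kappa(\bar m_k)/3+O(\beta^4/L).\tag{19}$$
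By induction, $|\bar m_k|\ge\beta$, and $|\bar m_k|^2$ gains at least $c\beta^4/4$ per step. The stage thus ends within $\ell$ steps, at a level $\beta'=(2+o(1))\beta$.

By (18), $|\rho^g|\le\beta+\beta/L\le\beta'$ at that time. A new stage therefore begins, unless $\beta'\ge\gamma^{1/5}$. The bounds $\ell$ decrease geometrically, so their sum is at most $T$ when $C_1$ is large. This justifies the assumption $k_0+\ell\le T$.

*2) Large correlation:* By (4), (6) and (10),
$$|u_{k+1}^g|\le(1-c|m_k|^4)|u_k^g|+\tilde O(\gamma).$$
While $|m_k|\ge\gamma^{1/5}$ and $|u_k^g|\ge1/2$, this gives $|m_{k+1}|^2\ge|m_k|^2+c'|m_k|^4$. From any level $\beta\ge\gamma^{1/5}$, we therefore reach $|u_k^g|<1/2$ in $O(\beta^{-2})$ steps. From then on, $|u_k^g|$ contracts geometrically to $\tilde O(\gamma)$ and remains there. This proves i).

*3) Number of steps:* Let $d=1$. By (19), $\bar m_k^{-2}$ decreases by $|\kappa_4|/3+o(1)$ per step. A stage therefore lasts $(3+o(1))(\beta^{-2}-\beta'^{-2})/|\kappa_4|$ steps. When $\gamma^{1/5}\le|m_k|\le\sqrt\varepsilon$, (11) gives the same decrement for $m_k^{-2}$ directly. By part 2), the remaining steps number $O(1/\varepsilon)$. Adding these counts proves ii). ∎

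## V. Averaging Along the Reference Path

We now prove Theorem 2. A shifted point can lie on the part of the path already visited, where the field is no longer unpredictable. We therefore begin with forward shifts, those in the convex set
$$\mathcal C=\{\rho:\ |\rho|\le1/100,\ e^\intercal\rho\ge|\rho|/2\}.$$
For each band $r$, put $h=\lceil Lr/\gamma\rceil$ and $\tilde w_k=2w_{k-h}-w_{k-2h}$. This prediction of $w_k$ is available $h$ steps in advance. By (16),
$$|w_k-\tilde w_k|\lesssim r^{3/2}+\sqrt{\gamma r}.\tag{20}$$
The next lemma is proved in Appendix B.

*Lemma 4:* W.h.p., for all $r$, all $\rho\in\mathcal C$, and all intervals $I\subset[2h,T]$,
$$\Big\|\sum_{k\in I}\nabla N_r(\tilde w_k+\rho)\Big\|\lesssim\sqrt{\gamma|I|}.$$

*1) Constant forward shifts:* Put $\mathcal A_I(\rho)=\sum_{k\in I}N(w_k+\rho)$. For $\rho,\rho'\in\mathcal C$ and $\eta=|\rho-\rho'|$, we claim that
$$|\mathcal A_I(\rho)-\mathcal A_I(\rho')|\lesssim\eta\sqrt{\gamma|I|}+\gamma\varepsilon|I|.\tag{21}$$
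By (9) and $\gamma|I|\le1$, it is enough to treat each of the $O(L)$ bands.

By (8), the indices $k<2h$ contribute $\lesssim\min(|I|,2h)\,\eta\gamma r^{-1/2}\lesssim\eta\sqrt{\gamma|I|}$.

For the other indices, replace $w_k$ by $\tilde w_k$ and integrate Lemma 4 along the segment from $\rho'$ to $\rho$. This gives $\tilde O(\eta\sqrt{\gamma|I|})$. By (8) and (20), the replacement costs, per index,
$$\lesssim\gamma r^{-1/2}(r^{3/2}+\sqrt{\gamma r})\quad\text{if }r\le\eta,$$
$$\lesssim\eta\big(\gamma r^{-3/2}(r^{3/2}+\sqrt{\gamma r})+\gamma\big)\quad\text{if }r>\eta.$$
Both are $\lesssim\gamma\eta+\gamma^{3/2}$. Since $\sqrt\gamma\le\varepsilon$, this proves (21).

*2) Varying forward shifts:* Let $\sigma_k\in\mathcal C$ satisfy $|\sigma_k-\sigma_j|\le B\sqrt{|k-j|}$. Halve $I$ repeatedly down to single indices, freezing the shift at the left endpoint of each piece. By (21), halving a piece $I'$ changes the frozen sum by $\tilde O((B\sqrt\gamma+\gamma\varepsilon)|I'|)$. There are $O(L)$ levels, so
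$$\Big|\sum_{k\in I}N(w_k+\sigma_k)-\mathcal A_I(\sigma_{\min I})\Big|\lesssim(B\sqrt\gamma+\gamma\varepsilon)|I|.\tag{22}$$

*3) General shifts:* Let $\rho_k$ be as in Theorem 2, and put $\Lambda=\lceil20R/\gamma\rceil$. By (7), the indices $k<\Lambda$ contribute $\lesssim\min(\Lambda,|I|)\gamma\sqrt R\lesssim R\sqrt{\gamma|I|}$ to (17).

For $k\ge\Lambda$, put $\sigma_k=w_k-w_{k-\Lambda}$. The points $w_k$ and $w_k+\rho_k$ are shifts of $w_{k-\Lambda}$ by $\sigma_k$ and $\sigma_k+\rho_k$. By (15), both shifts lie in $\mathcal C$. Applying (16), with $a$ the smaller of $\Lambda$ and $|k-j|$, gives
$$|\sigma_k-\sigma_j|\lesssim R\sqrt{\gamma|k-j|}.$$
Thus both sequences satisfy the hypothesis of (22), on the delayed interval, with $B\lesssim R/\sqrt{|I|}$.

Apply (22) to both sequences. Then apply (21) to the two frozen shifts, which are at distance at most $R$. The total is $\lesssim R\sqrt{\gamma|I|}+\gamma\varepsilon|I|\lesssim R\sqrt{\gamma|I|}$. ∎

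## VI. Conclusion

The link between L1-PCA and LDA holds for the fixed-point algorithm itself, on a finite sample and from a random start. About $p^3$ samples suffice, although at that size the sampling error of each early step is far larger than the signal. The order $p$ of the iteration count is exact.

The exponent three agrees with the online threshold of [7], but we have not shown that it is necessary for iteration (1). The powers of $L$ are not optimized. Bit-flipping algorithms, non-Gaussian nuisance coordinates, and multiclass signals that violate A2 remain open.

## Appendix

### A. Uniform Deviations and the One-Step Expansion

Let $\|\phi\|_{\psi_1}$ be the sub-exponential norm of a function $\phi(z)$. Splitting at the level $CL\|\phi\|_{\psi_1}$ shows that, for $j\ge2$,
$$\mathrm E|\phi|^j\le j!\,\big(\|\phi\|_2^2+n^{-2}\|\phi\|_{\psi_1}^2\big)(CL\|\phi\|_{\psi_1})^{j-2}.$$
Bernstein's inequality [14, Thm. 2.10] and a union bound then give, w.h.p. over any fixed family of $e^{CpL}$ functions,
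$$|(\mathrm E_n-\mathrm E)\phi|\lesssim\gamma\|\phi\|_2+\gamma^2\|\phi\|_{\psi_1}.\tag{23}$$

A net of polynomially small mesh extends (23), with an added error $n^{-10}$, to families with $O(p)$ bounded parameters and Lipschitz constant $n^C(1+|z|)^3$ in those parameters.

Sign functions are included at an added cost $\tilde O(\gamma^2)$. Indeed, replace the sign by a ramp of width $1/n$. The resulting error is bounded by $C(1+|\alpha^\intercal z|)$ times a Lipschitz bump on a slab of width $4/n$. This bound has mean $\tilde O(1/n)$, and (23) shows that its sample mean is $\tilde O(\gamma^2)$.

Let $\alpha,\alpha'$ be unit vectors, $\Pi=(\alpha^\intercal z)(\alpha'^\intercal z)$ and $|b|\le1$. All the functions below have $\|\phi\|_{\psi_1}\le C$. Their $L^2$ norms are bounded by truncating linear forms at $L$ and using the bounded densities of projections. Up to logarithmic factors and an added $n^{-10}$, the bounds are:

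- $1$ for $\alpha^\intercal z$, $\Pi$, $\Pi S'(u^\intercal z)$, $\operatorname{sign}(u^\intercal z-b)$ and $\alpha^\intercal z\operatorname{sign}(u^\intercal z)$;
- $(|u-u'|+|b|)^{1/2}$ for $\alpha^\intercal z\,[\operatorname{sign}(u^\intercal z-b)-\operatorname{sign}(u'^\intercal z)]$;
- $r^{1/2}$ for $\Pi\,\varphi'(u^\intercal z/r)$;
- $r^{-1/2}|u-u'|$ for $\Pi\,[\varphi'(u^\intercal z/r)-\varphi'(u'^\intercal z/r)]$;
- $\varepsilon$ for $\alpha^\intercal z\,[\operatorname{sign}(u^\intercal z)-S(u^\intercal z/r_0)]$, where $r_0$ is the largest power of two not exceeding $\varepsilon^2$.

Since $S(y)+\sum_r\varphi(y/r)=S(y/r_0)$ and $\gamma^2/r\le\gamma$, estimates (7)–(9) follow.

The scalar $u^\intercal W(u)=(\mathrm E_n-\mathrm E)[|u^\intercal z|/c_0-(u^\intercal z)^2]$ is locally Lipschitz, with gradient $\tilde O(\gamma)$ almost everywhere. This proves the last statement of Lemma 1.

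Clipping $\Pi$ at $L^2$ in the third family changes the function by $O(e^{-cL^2})$ in $L^2$ norm. The same holds for clipping $w^\intercal g$ at $L$ in $(\alpha^\intercal g)(w^\intercal g)$. By (23), these operations change sample means by $\tilde O(\gamma^2)$, uniformly.

For Lemma 2, put $b=u^\intercal\bar z=\tilde O(\gamma)$. The slab on which $u^\intercal z$ lies between $0$ and $b$ has probability $\tilde O(\gamma)$. The vector in (2) is therefore $\mathcal M(u)+\tilde O(\gamma)$. Since $|\mathcal M(u)|\ge F(m)\ge c$, this proves (10).

Now let $|m|\le1/2$. The conditional probability of the slab given $t$ is a $C|b|$-Lipschitz function of $m^\intercal t$. As $\mathrm Et=0$, we get $\mathrm E[t\,\mathbf 1_{\rm slab}]=O(|b||m|)$. The Gaussian components orthogonal to $u^g$ have zero mean on the slab. The remaining component is $(u^\intercal z-m^\intercal t)/|u^g|$. Thus
$$\mathrm E[z\,\mathbf 1_{\rm slab}]=O(|b||m|+b^2).$$
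Also $\mathrm E_n\operatorname{sign}(u^\intercal z-b)=\tilde O(|m|+\gamma)$. Using the second family above,
$$\mathrm E_n[(z-\bar z)\operatorname{sign}(u^\intercal z-b)]=\mathcal M(u)+N(u)+\tilde O(\gamma|m|+\gamma^{3/2}).$$
Multiply by $\hat\Sigma^{-1}=\mathrm{Id}-(\mathrm E_n-\mathrm E)[zz^\intercal]+\tilde O(\gamma^2)$, use (5), and normalize. This gives (11). ∎

### B. Proof of Lemma 4

We regard $q_k$ in (13) as a query to the sample and $y_k$ as its noisy answer. We shall insert further queries, called tests, that are almost orthogonal to all earlier ones. Conditioning on earlier answers then biases a test only at second order.

*1) The tests:* Fix an $n^{-10}$-net $\mathcal N$ of the ball of radius four, of size $e^{CpL}$. Fix the following data:

- a band $r$, an interval $I$, and a residue class modulo $h$ in $I$, of size $J\ge1$;
- a point $\hat\rho\in\mathcal N$ with $|\hat\rho|\le1$;
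- vectors $\alpha,\alpha'$ in a $1/4$-net of the unit sphere.

There are $e^{CpL}$ such choices. For $k$ in the residue class, let $v_k\in\mathcal N$ be nearest to $\tilde w_k+\hat\rho$, and put
$$\psi_k(z)=r^{-1/2}\,[\Pi]_{L^2}\,\varphi'(v_k^\intercal z/r).$$
Insert this test just before the query $q_{k-h}$, when $v_k$ is already known. Its answer is $\mathrm E_n\psi_k+\zeta_k'/\sqrt n$, with a fresh $\zeta'_k\sim\mathcal N(0,1)$. These answers do not affect the path.

The *earlier directions* are the $w_j$ with $j<k-h$ and the $v_j$ of earlier nonzero tests. Call the test *admissible* if $|v_k^g|\ge1/2$ and, for each earlier direction $v'$ with index $j$,
$$\operatorname{dist}(v_k^g,\mathbb Rv'^g)\ge\gamma(k-j)/3.\tag{24}$$
The right side is at least $Lr/3$. An inadmissible test is replaced by zero. This decision depends only on past answers.

*2) Properties of an admissible test $\psi=\psi_k$:* We have
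$$\|\psi\|_\infty\lesssim r^{-1/2},\qquad\|\psi\|_2\lesssim1,\qquad\|\psi\|_1\lesssim\sqrt r.\tag{25}$$
Let $\phi$ be the constant one, a coordinate of an earlier query, or an earlier test. Then
$$|\mathrm E\psi\phi|\le n^{-20}.\tag{26}$$

To see this, remove the clipping of $\Pi$, at cost $n^Ce^{-cL^2}$. The product then has three factors: a polynomial of degree at most four, a bounded function of $v'^\intercal z$, and $\varphi'(v_k^\intercal z/r)$. For $\phi=1$ take $v'=w_0$.

By (24), the Gaussian subspace contains a unit vector $\nu\perp v'$ with $\nu^\intercal v_k\ge\gamma(k-j)/3$. Integrate first over $\xi=\nu^\intercal g$, which leaves $v'^\intercal z$ unchanged. The last factor has only frequencies $|\omega|\ge L/3$ in $\xi$. Since $|\mathrm E\xi^le^{i\omega\xi}|\le Ce^{-\omega^2/4}$ for $l\le4$, (26) follows.

The same order of integration gives $\mathrm E[|\psi|\psi_j^2]\lesssim r^{-3/2}\cdot r\cdot r/(\gamma(k-j))$ for an earlier test. Since $k-j$ runs over multiples of $h\ge r/\gamma$,
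$$\sum_{j<k}\mathrm E[|\psi|\psi_j^2]\lesssim r^{-1/2}.\tag{27}$$

*3) The conditional law of one sample:* Let $P$ be the law of $z$, and let $\mathcal H$ be the history before $\psi$. List all earlier queries and tests as $\phi_l$, with answers $Y_l$ and standard Gaussian noises $\xi_l$. Given $\mathcal H$, the law of the sample is proportional to
$$\exp\Big(-\frac n2\sum_l|Y_l-\mathrm E_n\phi_l|^2\Big)\,dP^{\otimes n}.$$

Put $U=pL^3$ and $\lambda_0=\sqrt{nU}$. For $|\lambda|\le\lambda_0$, let $Z(\lambda)=\mathrm E[e^{\lambda\mathrm E_n\psi}\mid\mathcal H]$. Tilt the law above by $e^{\lambda\mathrm E_n\psi}$. Expanding the square shows that the first sample, given the others, has law proportional to $e^\Theta dP$, where $\Theta=\lambda\psi/n+X-Q$ and
$$X(z)=\frac1{\sqrt n}\sum_l\xi_l^\intercal\phi_l(z),\qquad Q(z)=\frac1{2n}\sum_l|\phi_l(z)-\phi_l(z_1)|^2.$$
The functions $X$ and $Q$ involve the current value $z_1$, but the normalized law does not. By exchangeability,
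$$Z'(\lambda)=\mathrm E\big[e^{\lambda\mathrm E_n\psi}\,\Gamma\mid\mathcal H\big],\qquad\Gamma=\frac{\int\psi e^\Theta dP}{\int e^\Theta dP}.\tag{28}$$

*4) A good event:* Write $X=X_1+X_2$, where $X_1$ comes from the queries $q_j$ and $X_2$ from the tests. Let $U'=pL^{C'}\ge U$, with $C'$ to be fixed in step 6. Outside an event of probability $Ce^{-cU'}$,
$$|z_1|^2\le U',\qquad\sum_j\zeta_j'^2\le U',\qquad\sum_j|\zeta_j|^2\le TU',\tag{29}$$
$$\|X_1\|_{L^a(P)}\le CaL\sqr{}\!\sqrt{TU'/n}\quad\text{for all integers }a\ge2.\tag{30}$$
Let $\mathcal G$ be the event that (29) and (30) hold.

Only (30) needs proof. We use the smoothness inequality [15]
$$\|\phi+\phi'\|_a^2\le\|\phi\|_a^2+2\langle\phi^*,\phi'\rangle+(a-1)\|\phi'\|_a^2,$$
where $\phi^*=\|\phi\|_a^{2-a}|\phi|^{a-2}\phi$ has dual norm $\|\phi\|_a$. For every vector $\zeta$, we have $\|\zeta^\intercal q_j\|_a\le b_a|\zeta|$ with $b_a=CL\sqrt a$.

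Stop the process $\sum_j\zeta_j^\intercal q_j$ when its norm first exceeds $M=4b_a\sqrt{aTU'}$. Until then, the terms $\langle\phi^*,\zeta_j^\intercal q_j\rangle$ are conditionally centered Gaussians of variance at most $M^2b_a^2$. Their partial sums stay below $Mb_a\sqrt{2aTU'}$, except with probability $e^{-aU'}$. On that event and (29), stopping would require
$$M^2<2Mb_a\sqrt{2aTU'}+ab_a^2TU',$$
which is false. A union bound over $a$ proves (30).

*5) The bias on the good event:* On $\mathcal G$, estimates (12), (25), (29) and (30) give
$$\|X_1\|_a\lesssim a\gamma\sqrt T,\qquad\|X_2\|_\infty\lesssim\gamma T,\qquad\|\lambda\psi/n\|_\infty\lesssim\sqrt\gamma,$$
$$0\le Q(z)\lesssim T(|z|^2+p)/n.$$
For large $K$, the two supremum norms are at most one and $\int e^{4|X_1|}dP\le C$. Also $\int e^\Theta dP\ge1/2$, by Jensen's inequality. Taylor's formula gives
$$|e^\Theta-1-X|\le C\big(|\lambda\psi|/n+Q+X_1^2+X_2^2\big)e^{|X_1|}.\tag{31}$$

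The first-order term is negligible, because (26) and (29) give $|\int\psi(1+X)\,dP|\le n^{-10}$.

Outside a set of $P$-measure $Ce^{-cL^2}$, we have $X_1^2+Q\lesssim\gamma^2T\le\gamma$ and $|X_1|\le1$. By the Cauchy–Schwarz inequality, the exceptional set contributes at most $n^{-10}$ to the integral of $|\psi|$ times (31). Finally, (27) and (29) give
$$\int|\psi|X_2^2\,dP\le\frac{U'}n\sum_{j<k}\mathrm E[|\psi|\psi_j^2]\lesssim\gamma^2r^{-1/2}\le\gamma\sqrt r.$$
With (25), we conclude that
$$|\Gamma|\le B\big(|\lambda|/n+\gamma\sqrt r\big)\quad\text{on }\mathcal G,\qquad B=\tilde O(1).\tag{32}$$

*6) The exceptional event:* We always have $|\Gamma|\le\|\psi\|_\infty\le n$. The test $\psi$ belongs to a fixed set of $e^{CpL}$ functions satisfying (25) and $|\mathrm E\psi|\le n^{-20}$. Apply $e^y\le1+y+y^2$, valid for $|y|\le1$, to each of them and sum. This gives
$$\mathrm E\,e^{2\lambda_0|\mathrm E_n\psi|}\le e^{\tilde O(p)},$$
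with constants independent of $C'$.

Let $\mathcal R=\mathrm E[e^{\lambda_0|\mathrm E_n\psi|}\mathbf 1_{\mathcal G^c}\mid\mathcal H]$. By the Cauchy–Schwarz inequality, we can fix $C'$ so that $\mathrm E\mathcal R\le e^{-3U}$. Thus $\mathcal R\le e^{-2U}\le1/(n\lambda_0)$, except on histories of probability $e^{-U}$.

On the other histories, (28) and (32) give $|Z'|\le B(|\lambda|/n+\gamma\sqrt r)Z+1/\lambda_0$. Since $Z(0)=1$, Grönwall's inequality yields
$$Z(\lambda)\le2\exp\big(B\lambda^2/n+B|\lambda|\gamma\sqrt r\big),\qquad|\lambda|\le\lambda_0.\tag{33}$$

*7) Summation:* The answers to the tests are part of the history. Their noise multiplies (33) by $e^{\lambda^2/(2n)}$. We may therefore form an exponential supermartingale from the answers, stopped at the first exceptional history.

Take $\lambda=\pm\sqrt{nU/J}$ and note that $2^J\le e^U$. Markov's inequality bounds the sum of the answers by $\tilde O(\gamma\sqrt J+J\gamma\sqrt r)$. A Gaussian tail bound shows that the sum of their noises is $\tilde O(\gamma\sqrt J)$. Hence, except with probability $CTe^{-U}$,
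$$\Big|\sum_k\mathrm E_n\psi_k\Big|\lesssim\gamma\sqrt J+J\gamma\sqrt r.\tag{34}$$
A union bound makes (34) hold w.h.p. for all the choices in step 1.

*8) Conclusion:* Work on the event of Lemma 3. Let $\rho\in\mathcal C$, and let $\hat\rho$ be its nearest net point. We check that every test is admissible.

By (15), for an earlier direction $v'$ with index $j$, the difference $v_k-v'$ equals $(k-j)se$ up to an error of at most $\gamma(k-j)/100$. When $v'=w_j$, the vector $\rho$ is added. In both cases, $y=(v_k-v')^g$ satisfies
$$e^\intercal y\ge|y|/2,\qquad e^\intercal y\ge0.49\,\gamma(k-j).$$
The vectors $v_k^g$ and $v'^g$ are within $1/10$ of $w_0\perp e$. So $|v_k^g|\ge1/2$, and the distance in (24) is at least $e^\intercal y-|y|/9\ge\gamma(k-j)/3$.

By (8), (26) and the clipping estimate of Appendix A,
$$\alpha^\intercal\nabla N_r(\tilde w_k+\rho)\alpha'=r^{-1/2}\mathrm E_n\psi_k+\tilde O(\gamma).$$
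Sum (34) over the at most $h$ residue classes, whose sizes add up to $|I|$, and maximize over $\alpha,\alpha'$. The operator norm in Lemma 4 is then
$$\lesssim\gamma\sqrt{h|I|/r}+\gamma|I|\lesssim\sqrt{\gamma|I|}.\qquad∎$$

### C. Proof of Corollary 1

*1) The population condition:* Here $d=1$ and
$$\kappa_4=\frac{\pi_1\pi_2(1-6\pi_1\pi_2)\Delta^4}{(1+\pi_1\pi_2\Delta^2)^2}.$$
Up to sign, a unit projection has the form $\sigma(Y+\xi)$, with $\xi\sim\mathcal N(0,1)$ independent of $Y$. The variable $Y$ equals $\pi_2\delta$ with probability $\pi_1$ and $-\pi_1\delta$ with probability $\pi_2$. Also $\sigma^{-2}=1+\pi_1\pi_2\delta^2$, and $\delta$ increases from $0$ to $\Delta$ with $|m|$.

Let $\Phi$ be the standard normal distribution function. Then
$$F-2f=2\sigma\big(\mathrm E[Y\Phi(Y)]-\mathrm EY^2\,\mathrm E\Phi'(Y)\big)=c_0\,\sigma\pi_1\pi_2\delta^2H(\delta).$$
The hypothesis of the corollary is therefore exactly A2.

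Put $\tau=\pi_2-\pi_1$. Let $A_0(y)$ equal $2y$ on $[0,\pi_1)$, $y-\tau$ on $[\pi_1,\pi_2)$, and zero afterwards. Let $A_1(y)=\int_0^yvA_0(v)\,dv$. Two integrations by parts give
$$H(\delta)=\delta^4\int_0^\infty yA_1(y)e^{-\delta^2y^2/2}\,dy.$$
If $\tau\le\pi_1$, then $A_0\ge0$. Otherwise $A_1$ decreases only on $[\pi_1,\tau]$, and $A_1(\tau)=(4\pi_1-1)\pi_2^2/6$. Thus $H>0$ on $(0,\infty)$ when $\pi_1\ge1/4$. In that case $\pi_1\pi_2\ge3/16>1/6$ as well.

*2) The two starts:* For a random start, $u_0\propto\hat\Sigma^{-1/2}\bar u$ with $\bar u$ uniform and independent of the data. W.h.p. $\|\hat\Sigma-\mathrm{Id}\|\le C\gamma$, and $\sqrt p\,\varepsilon$ converges in law to $|\xi|$. Hence A3 and (3) hold w.h.p., after increasing $K$ by four, and Theorem 1 applies. The count of steps is that of Theorem 1 ii), up to $|m_k|\ge1/2$. The final contraction takes $O(L)$ further steps.

For the labelled start, $u_0\propto\hat\Sigma^{-1}y$, where $y$ is the difference of the labelled means of $z$. Here $y^t$ converges to a nonzero constant, and $|y^g|=(1+o(1))\sqrt{2p/n_0}$. Thus $\varepsilon\ge c\sqrt{n_0/p}$ w.h.p., and Theorem 1 gives ii).

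*3) The converse:* If $H(\delta)<0$, then $F'(\hat m)<0$ for some $\hat m\in(0,1)$. The function $(m,\sigma)\mapsto\mathrm E|mt+\sigma\xi|$ is a norm on the plane, even in each coordinate. By convexity, the angle of its gradient is nondecreasing in the angle of its argument.

The population update therefore maps $\{|m|\le\hat m\}$ into $\{|m|\le\hat m-c\}$. By (10), the sample iteration never leaves $\{|m|\le\hat m\}$, and a random start lies in this set w.h.p. Finally, $H(\delta)=(6\pi_1\pi_2-1)\delta^2/6+O(\delta^4)$, which is negative near zero when $\pi_1\pi_2<1/6$. ∎
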